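# Optimality conditions for proper efficient solutions of regularly quasiconvex set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gong, Dong and Wang characterized the Henig efficient pairs of a constrained set-valued problem by a linear multiplier rule for epiderivatives. They assumed cone-convex maps, a solid constraint cone and a Slater-type condition. We prove that the rule, written with the Clarke epiderivative, remains necessary and sufficient when each map is either cone-convex or tilted cone-convex with respect to a non-flat cone. The constraint qualification is of Robinson type and needs no interior points. The new class contains the regularly quasiconvex maps. These have bounded convex domains, and their epigraphs are described by equi-Lipschitz quasiconvex functions that are uniformly nondegenerate at the reference point. For such maps a Henig efficient pair may minimize no nonzero positive functional. When the image space is a Banach space, the rule is sufficient for all regularly quasiconvex objectives if and only if the ordering cone is generating.

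*Keywords:* Set-valued optimization; Henig efficiency; Epiderivative; Quasiconvexity; Multiplier rule

## 1. Introduction

Multiplier rules for constrained set-valued problems were obtained by Corley [1] through tangent derivatives and by Götz and Jahn [2] through contingent epiderivatives. Gong, Dong and Wang [3] treated proper efficiency. For a solid constraint cone, they proved a primal necessary condition and a Fritz John rule for Henig efficient pairs. Their main characterization [3, Corollary 3.1] says that a Kuhn–Tucker rule is equivalent to Henig efficiency if, in addition, both maps are cone-convex and a Slater-type condition holds.

Convexity has been relaxed in several ways. Near subconvexlikeness [4] and ic-cone-convexlikeness [5] retain a convex cone in the image space, so that proper solutions still minimize linear functionals. Ha [6] and Anh and Khanh [7] gave conditions that need no convexity by using radial sets and derivatives, which depend on the whole graph. García-Castaño and Melguizo-Padial [8] treated nonconvex problems with convex processes in place of linear multipliers.

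For scalar problems, the classical extension of Kuhn–Tucker sufficiency is the theorem of Arrow and Enthoven [9] on quasiconvex programs. It has vector versions for weak efficiency; see, for example, [10]. Proper efficiency also requires a uniform bound on trade-offs. Geoffrion [11] obtained this bound from a weighted sum of convex criteria, but weighted sums do not preserve quasiconvexity. The closest nonconvex results known to us concern finitely many differentiable criteria. These are linear fractional [12] or pseudolinear [13], under boundedness conditions, or are assumed to satisfy gradient inequalities with positive factors, as in V-invexity [14].

In this paper we prove a theorem of Arrow–Enthoven type for proper efficiency of nonsmooth set-valued problems in normed spaces. We introduce a set-valued, cone-ordered form of tilted convexity. The scalar notion is due to Martínez-Rubio [15], and its secant forms are studied in [16]. Our main result, Theorem 3.3, shows that Henig efficiency, a primal epiderivative condition and the multiplier rule are equivalent. It assumes a Robinson-type condition, and that each map is cone-convex or is tilted convex for a non-flat cone. It contains [3, Corollary 3.1] and, under these assumptions, gives a converse of [3, Theorem 3.1].

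Proposition 2.1 shows that tilted convexity follows from quasiconvexity of the functions describing the epigraph, given a bounded domain, a common Lipschitz constant and uniform nondegeneracy at the reference point alone. Thus a local rule with linear multipliers can certify global proper efficiency where linear scalarization fails. Theorem 3.4 shows that the condition on the ordering cone is exact in Banach spaces.

Section 2 contains the definitions and the results on quasiconvex maps. Section 3 contains the optimality conditions and discusses their sharpness.

## 2. Preliminaries and definitions

Let $X,Y,Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones, with $C\ne\{0\}$. The closed unit ball of any space is denoted by $U$. In a space $W$ ordered by a closed convex pointed cone $K$, we write $w\le w'$ if $w'-w\in K$. The dual cone is $K^*$, and $C^\sharp$ is the set of $f\in Y^*$ that are positive on $C\setminus\{0\}$.

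A base of $C$ is a convex set $B$ with $C=\operatorname{cone}B$ and $\delta:=\inf_{b\in B}\|b\|>0$. For $0<\varepsilon<\delta$, put
$$C_\varepsilon(B)=\operatorname{cone}(B+\varepsilon U),\qquad C^\Delta(B)=\{f\in C^*:\inf f(B)>0\}.$$
Separating $B+\varepsilon U$ from the origin shows that $C^\Delta(B)\neq\emptyset$ and $0\notin\operatorname{int}C_\varepsilon(B)$.

The cone $K$ is *non-flat* if there is $\gamma\ge1$ such that every $w\in W$ has a majorant $d\in K$ with $\|d\|\le\gamma\|w\|$. Solid cones and positive cones of normed lattices are non-flat. If $W$ is a Banach space, the following are equivalent by the theorems of Krein–Šmulian and Andô [17]:

- $K$ is non-flat;
- $K$ is generating, that is, $K-K=W$;
- there is a constant $c$ with $\|p\|\le c\|p+q\|$ for all $p,q\in K^*$.

For $H:X\to2^W$, let $\operatorname{epi}H=\{(x,w):w\in H(x)+K\}$. The map $H$ is *$K$-convex* if this set is convex. It is *$K$-quasiconvex* if $\{x:(x,w)\in\operatorname{epi}H\}$ is convex for every $w$.

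We consider the problem
$$\text{(SVOP)}\qquad \min F(x)\quad\text{s.t.}\quad x\in S,\quad G(x)\cap-D\ne\emptyset,$$
where $F:X\to2^Y$ and $G:X\to2^Z$. Restricting both maps to their common domain, we assume that $\operatorname{dom}F=\operatorname{dom}G=S$. Let $A$ be the feasible set. Throughout, we fix
$$x_0\in A,\qquad y_0\in F(x_0),\qquad z_0\in(G(x_0)+D)\cap-D,$$
and put $\omega=(x_0,y_0,z_0)$. Any $z_0\in G(x_0)\cap-D$ is allowed, and so is $z_0=0$.

**Definition 2.1** (see [3,18]). The pair $(x_0,y_0)$ is

- *Henig efficient*, for a base $B$, if $(F(A)-y_0)\cap-\operatorname{int}C_\varepsilon(B)=\emptyset$ for some $\varepsilon\in(0,\delta)$;
- *globally proper efficient* if $(F(A)-y_0)\cap-\Lambda=\{0\}$ for some pointed convex cone $\Lambda$ with $C\setminus\{0\}\subset\operatorname{int}\Lambda$;
- *super-efficient* if $\operatorname{cone}(F(A)-y_0)\cap(U-C)$ is bounded;
- *strongly efficient* if $F(A)\subset y_0+C$.

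Put $(F,G)(x)=F(x)\times G(x)$, and order $Y\times Z$ by $C\times D$.

**Definition 2.2** (see [3]). The Clarke, contingent and $Y$-epiderivatives of $(F,G)$ at $\omega$ are the maps $\mathcal C,\mathcal D,\mathcal Y:X\to2^{Y\times Z}$ defined as follows.

- $(y,z)\in\mathcal C(h)$ if, for all $\omega_n\to\omega$ in $\operatorname{epi}(F,G)$ and all $t_n\to0^+$, there are $v_n\to(h,y,z)$ with $\omega_n+t_nv_n\in\operatorname{epi}(F,G)$.
- $(y,z)\in\mathcal Y(h)$ if there are $t_n>0$ and $\omega_n=(x_n,y_n,z_n)\in\operatorname{epi}(F,G)$ with $(y_n,z_n)\to(y_0,z_0)$ and $t_n(\omega_n-\omega)\to(h,y,z)$.
- $(y,z)\in\mathcal D(h)$ if the latter sequences can be chosen with $x_n\to x_0$.

We have $\mathcal C(h)\subset\mathcal D(h)\subset\mathcal Y(h)$, with equality when $F$ and $G$ are cone-convex. The Clarke tangent cone is convex, so
$$Q=\bigcup_{h\in X}\mathcal C(h)$$
is a convex cone. The *multiplier rule* for $(f,u)\in C^*\times D^*$ is
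$$u(z_0)=0,\qquad f(y)+u(z)\ge0\quad\text{for all }(y,z)\in Q.\tag{1}$$

We now introduce two classes of maps.

**Definition 2.3.** A map $H:X\to2^W$ is *tilted $K$-convex at* $(x_0,w_0)\in\operatorname{epi}H$ if there are $\alpha\in(0,1]$, $\beta\ge0$ and $\eta>0$ with the following property. Let $d\in K$, let $(x',w')$, $(x,w)$ and $(x,w'+d)$ belong to $\operatorname{epi}H$, and put
$$x_\lambda=x'+\lambda(x-x'),\qquad w_\lambda=w'+\lambda\bigl(\alpha(w-w')+\beta d\bigr).\tag{2}$$
Then $(x_\lambda,w_\lambda)\in\operatorname{epi}H$ whenever $0\le\lambda\le\eta$ and the norms of $x'-x_0$, $w'-w_0$ and $w_\lambda-w_0$ are at most $\eta$.

Every $K$-convex map has this property with $\alpha=1$ and $\beta=0$.

**Definition 2.4.** A map $H:X\to2^W$ with bounded convex domain $S$ is *regularly $K$-quasiconvex at* $(x_0,w_0)\in\operatorname{epi}H$ if
$$\operatorname{epi}H=\{(x,w)\in E:\ \varphi_i(x)\le p_i(w)\text{ for all }i\in I\},\tag{3}$$
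with data of the following kind. The index set $I$ is arbitrary, $p_i\in K^*$, and $E\subset S\times W$ is a convex set with $E+(\{0\}\times K)\subset E$. There are $r>0$ and $0<m\le L$ such that each $\varphi_i$ is quasiconvex and $L$-Lipschitz on $S+rU$ and satisfies one of these conditions:

(i) there is a unit vector $e_i$ such that $\varphi_i(x+te_i)\le\varphi_i(x)-mt$ whenever $t\ge0$ and $x,x+te_i\in x_0+rU$;

(ii) $\varphi_i(x)\le p_i(w)$ for all $x\in x_0+rU$ and $w\in w_0+rU$.

**Remark 2.1.** Such a map is $K$-quasiconvex. If $I$ is finite, the alternative (i)–(ii) holds as soon as the Clarke subdifferential of $\varphi_i$ at $x_0$ omits $0$ for each $i$ with $\varphi_i(x_0)=p_i(w_0)$. This is the nonvanishing gradient condition of [9]. An example with a nonsolid cone is the map $x\mapsto(g(x_i))_i$ on a bounded convex subset of $\ell^2$, where $g\in C^1(\mathbb R)$, $g(0)=0$ and $g'>0$.

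The next lemma turns descent near one point into an estimate for all points of $S$. Its first case adapts Plastria's argument for Lipschitz quasiconvex functions [19].

**Lemma 2.1.** *Let $S\ni x_0$ be bounded and convex. Let $\varphi$ be quasiconvex and $L$-Lipschitz on $S+rU$ and satisfy Definition 2.4(i). Put*
$$\ell=\max\{r,\operatorname{diam}S\},\qquad\theta=\frac r{3\ell},\qquad\kappa=\frac{L}{m\theta}.$$
*Let $x,x'\in S$, $\|x'-x_0\|\le r/3$ and $a=\varphi(x)-\varphi(x')$. Then, for $0\le\lambda\le\theta$,*
$$\varphi(x_\lambda)\le\varphi(x')+\lambda\max\{a/\kappa,\kappa a\}.\tag{4}$$

**Proof.** Let $e$ be the descent vector. Note that $\theta\le1/3$ and $\|x_\lambda-x_0\|\le2r/3$.

Suppose that $a<0$, and put $s=|a|r/(L\ell)$. Then $s\le r$ and $Ls\le|a|$, so $\varphi(x-se)\le\varphi(x')$. Quasiconvexity gives $\varphi(x_\lambda-\lambda se)\le\varphi(x')$. The point $x_\lambda-\lambda se$ lies in $x_0+rU$. Hence
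$$\varphi(x_\lambda)\le\varphi(x')-m\lambda s\le\varphi(x')+\lambda a/\kappa.$$

Suppose that $0\le a\le mr/3$. Then $\varphi(x_\theta)\le\varphi(x')+a$. The point $\hat x=x_\theta+(a/m)e$ lies in $x_0+rU$, so $\varphi(\hat x)\le\varphi(x')$. Therefore $\varphi$ is at most $\varphi(x')$ at
$$x'+\frac\lambda\theta(\hat x-x')=x_\lambda+\frac{\lambda a}{m\theta}e.$$
The Lipschitz condition gives $\varphi(x_\lambda)\le\varphi(x')+\lambda\kappa a$.

Finally, if $a>mr/3$, then $\varphi(x_\lambda)-\varphi(x')\le\lambda L\ell\le\lambda\kappa a$. □

**Proposition 2.1.** *If $H$ is regularly $K$-quasiconvex at $(x_0,w_0)$, then it is tilted $K$-convex there, with $\alpha=1/\kappa$ and $\beta=\kappa$.*

**Proof.** Take $\eta=\min\{r/3,\theta,1/(2\kappa)\}$ and consider points as in Definition 2.3. By convexity, $E$ contains $(x,\alpha w+(1-\alpha)(w'+d))$, and hence also
$$\bigl(x_\lambda,\ w'+\lambda(\alpha(w-w')+(1-\alpha)d)\bigr).$$
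Since $\beta\ge1-\alpha$, it contains $(x_\lambda,w_\lambda)$.

For an index of type (ii), the inequality $\varphi_i(x_\lambda)\le p_i(w_\lambda)$ is immediate. For an index of type (i), put
$$\sigma=p_i(w')-\varphi_i(x')\ge0,\qquad a=\varphi_i(x)-\varphi_i(x').$$
Both $(x,w)$ and $(x,w'+d)$ lie in $\operatorname{epi}H$, so
$$a\le\sigma+p_i(w-w'),\qquad \max\{a,0\}\le\sigma+p_i(d).$$
Also $\max\{a/\kappa,\kappa a\}\le\alpha a+\beta\max\{a,0\}$. Thus (4) gives
$$\varphi_i(x_\lambda)\le p_i(w_\lambda)-\bigl(1-\lambda(\alpha+\beta)\bigr)\sigma\le p_i(w_\lambda).\qquad\square$$

For single-valued maps and solid cones, the representation (3) follows from ordinary cone-quasiconvexity. Fix $k\in\operatorname{int}K$. Let $P_K$ be the weak\* closure of the set of extreme points of the weak\* compact convex set $\{p\in K^*:p(k)=1\}$.

**Proposition 2.2.** *Let $\operatorname{int}K\ne\emptyset$, and let $S\ni x_0$ be bounded and convex. Let $H:S+rU\to W$ be Lipschitz, $K$-quasiconvex and strictly differentiable at $x_0$. Let $w_0\ge H(x_0)$, and suppose that $p\circ H'(x_0)\ne0$ for every $p\in P_K$ with $p(w_0-H(x_0))=0$. Then $H|_S$ is regularly $K$-quasiconvex at $(x_0,w_0)$.*

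**Proof.** By the bipolar and Krein–Milman theorems, (3) holds with $E=S\times W$ and $\varphi_p=p\circ H$, where $p$ runs through the extreme points.

Each $\varphi_p$ is quasiconvex. This fact is known [20], and we include the short argument. The function
$$p^+(v)=\inf\{p(d):d\ge0,\ d\ge v\}$$
is finite and sublinear. Given $v$, choose a linear $q\le p^+$ with $q(v)=p^+(v)$. Then $0\le q\le p$ on $K$. So $q$ is continuous, and extremality gives $q=\tau p$ with $\tau\in[0,1]$. Hence $p^+(v)\le\max\{p(v),0\}$.

Now take $v=H(x_2)-H(x_1)$. If $d\ge0$ and $d\ge v$, then $H(x_1)+d$ majorizes $H$ on $[x_1,x_2]$. Apply $p$ and take the infimum over $d$. This gives $\varphi_p\le\max\{\varphi_p(x_1),\varphi_p(x_2)\}$ on that segment.

The set $P_K$ is norm bounded, so the $\varphi_p$ are equi-Lipschitz. The function
$$p\mapsto\|p\circ H'(x_0)\|+p(w_0-H(x_0))$$
is weak\* lower semicontinuous and positive on $P_K$. It is therefore at least $6m$ for some $m>0$. If its first term is at least $3m$, choose a unit vector $e_p$ with $p(H'(x_0)e_p)\le-2m$. Strict differentiability then gives (i), with a radius independent of $p$. Otherwise the second term is at least $3m$, and (ii) holds with a radius independent of $p$. □

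## 3. Epiderivatives and optimality conditions

We use the following assumptions.

**(T)** Either $F$ is $C$-convex, or $C$ is non-flat and $F$ is tilted $C$-convex at $(x_0,y_0)$. Either $G$ is $D$-convex, or $D$ is non-flat and $G$ is tilted $D$-convex at $(x_0,z_0)$.

**(R)** There are $\rho,M>0$ such that, for each $z\in\rho U$, some $x\in S$ satisfies $z\in G(x)+D$ and $F(x)\cap MU\ne\emptyset$.

By Proposition 2.1, regularly quasiconvex maps with non-flat cones satisfy (T). Condition (R) is of Robinson type [21]. It follows from the Slater condition $G(S)\cap-\operatorname{int}D\ne\emptyset$. The qualification used in [3] is the following.

**(C)** For each $u\in D^*\setminus\{0\}$ there is $z\in G(A)$ with $u(z)<0$.

Under (T), we denote the constants of Definition 2.3 by $\alpha,\beta$ for $F$ and by $\alpha',\beta'$ for $G$. We let $\gamma\ge1$ be a common constant for those cones that are assumed non-flat. *For a cone-convex map the two constants are $1$ and $0$. The vector $d$ in (2), and every requirement on it, is then omitted.*

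**Lemma 3.1.** *Assume* (T). *Let $(x,y,z)\in\operatorname{epi}(F,G)$. Let $d\in C$ and $d'\in D$ satisfy $y_0+d\in F(x)+C$ and $z_0+d'\in G(x)+D$. Then*
$$\bigl(\alpha(y-y_0)+\beta d,\ \alpha'(z-z_0)+\beta'd'\bigr)\in\mathcal C(x-x_0).$$

**Proof.** Let $(x_n,y_n,z_n)\to\omega$ in $\operatorname{epi}(F,G)$, and let $t_n\to0^+$. In the tilted case, choose $c_n\in C$ with $c_n\ge y_0-y_n$ and $c_n\to0$. Then $(x,y_n+d+c_n)\in\operatorname{epi}F$. Hence, for large $n$,
$$(x_n,y_n)+t_n\bigl(x-x_n,\ \alpha(y-y_n)+\beta(d+c_n)\bigr)\in\operatorname{epi}F.$$
In the convex case this inclusion holds directly. The same argument applies to $G$, with the same direction $x-x_n$ in $X$. The resulting directions converge to the asserted one. □

If $x\in A$, then $0\in G(x)+D$, so $d'=-z_0$ is admissible in Lemma 3.1. Consequently (T) and (1) imply
$$\alpha f(y-y_0)+\beta f(d)+\alpha'u(z)\ge0\tag{5}$$
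for all $x\in A$, $y\in F(x)$, $z\in G(x)+D$ and $d\in C$ with $d\ge y-y_0$.

**Lemma 3.2.** *If* (T) *and* (C) *hold and $\operatorname{int}D\ne\emptyset$, then* (R) *holds.*

**Proof.** Suppose that the convex set $\{z+z_0:(y,z)\in Q\}$ misses $-\operatorname{int}D$. Then some $u\in D^*\setminus\{0\}$ is nonnegative on it. The set contains $z_0\in-D$, so $u(z_0)=0$ and $(0,u)$ satisfies (1). By (5), $u\ge0$ on $G(A)$, which contradicts (C).

Thus $z+z_0\in-\operatorname{int}D$ for some $(y,z)\in Q$. There are $t_n\to0^+$ and $v_n\to z$ with $z_0+t_nv_n\in G(S)+D$. For large $n$,
$$z_0+t_nv_n=(1-t_n)z_0+t_n(v_n+z_0)\in-\operatorname{int}D.$$
So the Slater condition holds. □

The next lemma extends Robinson's correction argument for convex maps [21]. A single step of the form (2) restores feasibility, so no completeness or closedness of the epigraphs is needed.

**Lemma 3.3.** *Assume* (T) *and* (R). *There is $N>0$ such that*
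$$\operatorname{dist}(y',F(A)+C)\le N\operatorname{dist}(z',-D)$$
*for all $(x',y',z')\in\operatorname{epi}(F,G)$ sufficiently close to $\omega$.*

**Proof.** Put $\Delta=\operatorname{dist}(z',-D)\le\|z'-z_0\|$. If $\Delta=0$, then $x'\in A$ and the claim holds.

Otherwise choose $v\ge z'$ with $\|v\|\le2\Delta$. If $G$ is in the tilted case, replace $v$ by a majorant in $D$, using non-flatness. In both cases $z'\le v$ and $0<\|v\|\le2\gamma\Delta$.

Put $\bar z=-\rho v/\|v\|$. By (R), there are $\bar x\in S$ and $\bar y\in F(\bar x)\cap MU$ with $\bar z\in G(\bar x)+D$. If $F$ is in the tilted case, choose $d\in C$ with $d\ge\bar y-y'$ and $\|d\|\le\gamma\|\bar y-y'\|$. If $G$ is in the tilted case, use $d'=v-z'$. This is admissible because $z'+d'=v\ge\bar z$. Set
$$\lambda=\frac{\|v\|}{\alpha'(\rho+\|v\|)}\le\frac{2\gamma\Delta}{\alpha'\rho},\qquad x_\lambda=x'+\lambda(\bar x-x'),$$
$$y_\lambda=y'+\lambda\bigl(\alpha(\bar y-y')+\beta d\bigr),\qquad z_\lambda=z'+\lambda\bigl(\alpha'(\bar z-z')+\beta'(v-z')\bigr).$$

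As $(x',y',z')\to\omega$, we have $\lambda\to0$, while the vectors multiplying $\lambda$ in the last line stay bounded. Near $\omega$, assumption (T) therefore gives $(x_\lambda,y_\lambda,z_\lambda)\in\operatorname{epi}(F,G)$, and $\lambda(\alpha'+\beta')\le1$. Hence
$$z_\lambda=(1-\lambda\alpha'-\lambda\beta')z'+\lambda\beta'v+\lambda\alpha'\bar z\le(1-\lambda\alpha')v+\lambda\alpha'\bar z=0.$$
Thus $x_\lambda\in A$ and $y_\lambda\in F(A)+C$. Finally, $\|y_\lambda-y'\|$ is at most a fixed multiple of $\Delta$. □

To treat several solution concepts together, let $\Gamma\subset Y$ be a nonempty open convex set with
$$0\notin\Gamma,\qquad\Gamma+C\subset\Gamma,\qquad t\Gamma=\Gamma\quad(t>0).$$
We begin with a primal necessary condition. It excludes all of $-D$, whereas [3, Theorem 3.1] excludes $-\operatorname{int}D$.

**Theorem 3.1.** *Assume* (T) *and* (R). *If $(F(A)-y_0)\cap-\Gamma=\emptyset$, then*
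$$[\mathcal Y(h)+(0,z_0)]\cap-(\Gamma\times D)=\emptyset\quad\text{for all }h\in X.\tag{6}$$

**Proof.** Suppose that $(y,z)\in\mathcal Y(h)$, $y\in-\Gamma$ and $z+z_0\in-D$. Take sequences as in Definition 2.2. Since $y\ne0$, we have $t_n\to\infty$, and so $x_n\to x_0$. For large $n$ we have $(t_n-1)z_0\in-D$, whence
$$t_n\operatorname{dist}(z_n,-D)\le\operatorname{dist}\bigl(t_n(z_n-z_0)+z_0,-D\bigr)\to0.$$
Lemma 3.3 gives $\hat y_n\in F(A)+C$ with $t_n(\hat y_n-y_n)\to0$. Then $t_n(\hat y_n-y_0)\to y$, so $\hat y_n-y_0\in-\Gamma$ for large $n$. Since $\Gamma+C\subset\Gamma$, this contradicts the hypothesis. □

**Proposition 3.1.** *Assume* (T) *and* (R). *Suppose that* (6) *holds, or that $\operatorname{int}D\ne\emptyset$ and* (6) *holds with $\operatorname{int}D$ in place of $D$. Then* (1) *holds for some $(f,u)\in C^*\times D^*$ with $f>0$ on $\Gamma$.*

**Proof.** Consider the convex set $Q'=Q+(0,z_0)+\Gamma\times D$. We first find an interior point of it.

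Let $\|z\|\le\rho/\gamma$. If $G$ is in the convex case, put $\bar z=z$. Otherwise choose $\bar z\in-D$ with $\bar z\le z$ and $\|\bar z\|\le\rho$. Apply (R) to $\bar z$ to obtain $\bar x$ and $\bar y\in F(\bar x)\cap MU$. In the tilted case for $G$ we have $\bar x\in A$, so $d'=-z_0$ is admissible. In the tilted case for $F$, choose $d\in C$ with $d\ge\bar y-y_0$ and $\|d\|\le\gamma\|\bar y-y_0\|$.

Apply Lemma 3.1 and divide by $\alpha'+\beta'$. We obtain
$$(y_z,\ c\bar z-z_0)\in Q,\qquad c=\frac{\alpha'}{\alpha'+\beta'},$$
with $y_z$ bounded independently of $z$. Fix $k\in\Gamma$. For large $t$, we have $tk+U-y_z\subset\Gamma$ for all such $z$. Hence
$$(tk+U)\times(c\rho/\gamma)U\subset Q'.$$

Condition (6) gives $0\notin Q'$. Under the alternative hypothesis, $0$ lies outside $Q+(0,z_0)+\Gamma\times\operatorname{int}D$. This set is open, convex and dense in $Q'$, so it equals $\operatorname{int}Q'$. In either case, some nonzero continuous functional $(f,u)$ is nonnegative on $Q'$.

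This functional is positive at the interior point $(tk,0)$, so $f\ne0$. Scaling the elements of $\Gamma$ and $D$ shows that $f\ge0$ on $\Gamma$, that $u\in D^*$, and that $f(y)+u(z+z_0)\ge0$ on $Q$. Since $\Gamma$ is open and $C\subset\operatorname{cl}\Gamma$, we get $f>0$ on $\Gamma$ and $f\in C^*$. Taking $(y,z)=0$ gives $u(z_0)=0$. □

We turn to sufficiency. If $F$ is in the tilted case, put $\mu=\beta/\alpha$ and define, for $f\in C^*$,
$$\Phi_f(v)=f(v)+\mu\inf\{f(d):d\in C,\ d\ge v\}.$$
In the convex case put $\mu=0$ and $\Phi_f=f$. The function $\Phi_f$ is sublinear and satisfies
$$\Phi_f(v)\le(1+\mu\gamma)\|f\|\|v\|,\qquad\Phi_f(-c)=-f(c)\quad(c\in C).$$

**Theorem 3.2.** *Assume* (T), *and let $(f,u)\in C^*\times D^*$ satisfy* (1). *Then*
$$\Phi_f(y-y_0)\ge0\quad\text{for all }y\in F(A).\tag{7}$$
*If $B$ is a base of $C$ and $f\in C^\Delta(B)$, then $(x_0,y_0)$ is Henig efficient, with any*
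$$0<\varepsilon<\frac{\inf f(B)}{(1+\mu\gamma)\|f\|}.$$
*If $f\in C^\sharp$, then $(x_0,y_0)$ is globally proper efficient.*

**Proof.** Put $z=0$ in (5), divide by $\alpha$ and take the infimum over $d$. This gives (7).

Any $\varepsilon$ in the stated range is less than $\delta$. For $b\in B$ and $v\in\varepsilon U$,
$$\Phi_f(-b-v)\le-f(b)+(1+\mu\gamma)\|f\|\varepsilon<0.$$
So $\Phi_f<0$ on $-C_\varepsilon(B)\setminus\{0\}$, and (7) gives Henig efficiency.

For $f\in C^\sharp$, put $\Lambda=\{v:\Phi_f(-v)<0\}\cup\{0\}$. This convex cone is pointed because $\Phi_f(v)+\Phi_f(-v)\ge0$. Its interior contains $C\setminus\{0\}$ because $\Phi_f$ is continuous. By (7), $(F(A)-y_0)\cap-\Lambda=\{0\}$. □

We can now state the main result.

**Theorem 3.3.** *Let $B$ be a base of $C$, and assume* (T) *and* (R). *The following are equivalent:*

(a) *$(x_0,y_0)$ is a Henig efficient pair of* (SVOP);

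(b) *condition* (6) *holds with $\Gamma=\operatorname{int}C_\varepsilon(B)$ for some $\varepsilon\in(0,\delta)$;*

(c) *there are $f\in C^\Delta(B)$ and $u\in D^*$ such that $u(z_0)=0$ and $f(y)+u(z)\ge0$ for all $h\in X$ and $(y,z)\in\mathcal C(h)$.*

*If $\operatorname{int}D\ne\emptyset$, then* (R) *may be replaced by* (C), *and $D$ may be replaced by $\operatorname{int}D$ in* (b).

**Proof.** Theorem 3.1 gives (a)⇒(b). Either form of (b) yields, by Proposition 3.1, a pair $(f,u)$ satisfying (1) with $f>0$ on $\operatorname{int}C_\varepsilon(B)$. This set contains $B+\operatorname{int}(\varepsilon U)$, so $\inf f(B)\ge\varepsilon\|f\|>0$. This proves (c). Theorem 3.2 gives (c)⇒(a), and Lemma 3.2 gives the assertion about (C). □

For cone-convex maps we have $\mathcal C=\mathcal D$, so Theorem 3.3 contains [3, Corollary 3.1]. The next result likewise extends Corollaries 3.2, 3.3 and 3.5 of [3].

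**Corollary 3.1.** *Assume* (T) *and* (R).

(i) *If $C$ has a bounded base, then $(x_0,y_0)$ is super-efficient if and only if* (1) *holds for some $f\in\operatorname{int}C^*$ and $u\in D^*$.*

(ii) *The pair is globally proper efficient if and only if* (1) *holds for some $f\in C^\sharp$ and $u\in D^*$.*

(iii) *The pair is strongly efficient if and only if, for every $f\in C^*\setminus\{0\}$, some $u\in D^*$ satisfies* (1).

**Proof.** (i) For a bounded base $B$, super-efficiency coincides with Henig efficiency and $C^\Delta(B)=\operatorname{int}C^*$; see [18] and [3, Lemmas 3.3 and 3.4]. So Theorem 3.3 applies.

(ii) For necessity, apply Theorem 3.1 and Proposition 3.1 with $\Gamma=\operatorname{int}\Lambda$. Sufficiency is part of Theorem 3.2.

(iii) For necessity, take $\Gamma=\{v:f(v)>0\}$. A linear functional that is positive on this set is a positive multiple of $f$, so it suffices to rescale the multipliers.

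Conversely, let $v\in F(A)-y_0$. If $F$ is in the convex case, then (7), for all $f\in C^*$, gives $v\in C$. In the tilted case it gives $v+\mu d\in C$ whenever $d\in C$ and $d\ge v$. Start from one such $d_0$ and put $d_{n+1}=(v+\mu d_n)/(1+\mu)$. By induction,
$$d_n\in C,\qquad d_n-v=\Bigl(\frac\mu{1+\mu}\Bigr)^n(d_0-v)\in C.$$
Thus $d_n\to v$, and $v\in C$ because $C$ is closed. □

For differentiable maps, the result takes the classical form.

**Corollary 3.2.** *Let $C$ and $D$ be solid, let $B$ be a base of $C$, and let $S$ be bounded and convex. Let $F$ and $G$ be restrictions to $S$ of single-valued Lipschitz cone-quasiconvex maps on $S+rU$ that are strictly differentiable at $x_0$. Assume* (C). *Assume also that $p\circ F'(x_0)\ne0$ for all $p\in P_C$, and that $q\circ G'(x_0)\ne0$ for all $q\in P_D$ with $q(G(x_0))=0$. Then $(x_0,F(x_0))$ is Henig efficient if and only if there are $f\in C^\Delta(B)$ and $u\in D^*$ with*
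$$u(G(x_0))=0,\qquad\bigl(f\circ F'(x_0)+u\circ G'(x_0)\bigr)(x-x_0)\ge0\quad(x\in S).\tag{8}$$

**Proof.** Take $z_0=0$. Propositions 2.1 and 2.2 give (T), so it remains to compare (1) with (8). Put $H=(F,G)$. Let $(x_n,y_n,z_n)\to\omega$ in the epigraph, and let $t_n\to0^+$ with $t_n\le1$. For $x\in S$, a step of size $t_n$ in either of the directions
$$\Bigl(x-x_n,\ \frac{H(x_n+t_n(x-x_n))-H(x_n)}{t_n}\Bigr),\qquad(0,0,G(x_n)-z_n)$$
stays in the epigraph. Hence $H'(x_0)(x-x_0)$ and $(0,G(x_0))$ belong to $Q$, and (1) implies (8).

Conversely, (8) gives $f(y-y_0)+u(z)\ge-o(\|x-x_0\|)$ on the epigraph. So $f(y)+u(z)\ge0$ on every $\mathcal D(h)$, which implies (1). □

The convex theorem needs no non-flatness of $C$. For quasiconvex objectives in Banach spaces, this condition cannot be weakened.

**Theorem 3.4.** *Let $Y$ be a Banach space and $B$ a base of $C$. The following are equivalent:*

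(a) *$C-C=Y$;*

(b) *in every problem* (SVOP) *with $F$ regularly $C$-quasiconvex at $(x_0,y_0)$ and $G$ cone-convex, the rule* (1) *with $f\in C^\Delta(B)$ implies that $(x_0,y_0)$ is Henig efficient.*

**Proof.** Proposition 2.1 and Theorem 3.2 give (a)⇒(b).

Suppose that (a) fails, and put $\varepsilon_n=8^{-n}$. By Andô's theorem, there are $p_n,q_n\in C^*$ with
$$\|p_n\|=1,\qquad\|p_n+q_n\|\le\varepsilon_n/n\qquad(n\ge1).$$
Choose unit vectors $v_n$ with $p_n(v_n)\ge2/3$, and fix $f\in C^\Delta(B)$. For $|s|\le3/4$, define
$$\psi(t,s)=\begin{cases}t/(1+s),&t\ge0,\\ t/(1-s),&t<0.\end{cases}$$
Each sublevel set of $\psi$ is given by one linear inequality, so $\psi$ is quasiconvex. It is Lipschitz on bounded sets and increases in $t$ at a rate of at least $1/2$. Moreover,
$$\psi(t,s)=t+o(|t|+|s|)\ \text{ at }0,\qquad\psi(t,s)\le t\ \text{ for }s\ge0,\qquad\psi(t,\tfrac12)\le t-\tfrac13|t|.$$

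Let $X=Y\times\mathbb R^2$ with the maximum norm, and let $S=U\times[0,\frac12]\times[0,1]$. For $(w,s,\sigma)\in S$, let $F(w,s,\sigma)$ be the set of $y$ such that, for all $n$,
$$q_n(w)\le q_n(y),\qquad\psi\bigl(p_n(w)-\varepsilon_n\sigma/n,\ s\bigr)\le(p_n+\varepsilon_nf)(y).\tag{9}$$
This set contains $w+tb$ for $b\in B$ and large $t$, so $\operatorname{dom}F=S$. Take $x_0=0$ and $y_0=0$. Let $Z=\mathbb R$, $D=\mathbb R_+$, $G\equiv\{-1\}$ on $S$ and $z_0=-1$.

The first inequalities in (9) define a convex set $E$. The left sides of the second inequalities are quasiconvex and equi-Lipschitz on $S+\frac14U$. They satisfy Definition 2.4(i) with $e_n=(-v_n,0,0)$ and $m=1/3$. Thus $F$ is regularly $C$-quasiconvex at $(0,0)$.

If $(w,s,\sigma,y)$ is in the contingent cone to $\operatorname{epi}F$ at the origin, then (9) gives
$$q_n(w)\le q_n(y),\qquad p_n(w)-\varepsilon_n\sigma/n\le p_n(y)+\varepsilon_nf(y).$$
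Adding these, we obtain $f(y)\ge-(\sigma+\|y-w\|)/n$ for every $n$. Hence $f(y)\ge0$, and $(f,0)$ satisfies (1).

Next, the set of $w\in Y$ with $|p_n(w)|/\varepsilon_n\to\infty$ is dense. We use a gliding hump argument, as in [22]. Start from any index $j$ and any vector $w_j$. For $n>j$, put $w_n=w_{n-1}\pm4^{-n}v_n$, with the sign chosen so that $|p_n(w_n)|\ge\frac23\,4^{-n}$. The limit $w$ satisfies $\|w-w_n\|\le\frac13\,4^{-n}$ for $n\ge j$. Hence $|p_n(w)|\ge\frac13\,4^{-n}$ for $n>j$, which proves the density.

Fix a vector $w$ in this dense set. We claim that $tw\in F(tw,\frac12,1)$ for small $t>0$. By the bound on $\psi(\cdot,\frac12)$, it suffices that
$$\frac{2\varepsilon_n}{3n}+t\Bigl(\frac{|p_n(w)|}3+\varepsilon_nf(w)\Bigr)\ge0\quad\text{for all }n.$$
The bracket is nonnegative for all but finitely many $n$. The remaining inequalities hold when $t$ is small.

Therefore $\operatorname{cone}F(S)$ is dense in $Y$ and meets every $-\operatorname{int}C_\varepsilon(B)$. So $(0,0)$ is not Henig efficient, and (b) fails. □

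In the remaining examples, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $x_0=0$ and $y_0=0$, and the constraint is the trivial one used above. In each of them, differentiation at the origin shows that (1) holds with $f=(1,1)$ and $u=0$.

**Example 3.1.** Let $S=[-1,1]\times[0,\frac12]$ and $F(t,s)=(\psi(t,s),-t)$. This map is regularly quasiconvex at the origin, so $(0,0)$ is Henig efficient by Theorem 3.3.

However, $F(S)$ contains $(\frac23,-1)$ and $(-2,1)$. No nonzero element of $C^*$ is nonnegative at both points. By the separation theorem, $\operatorname{cl}\operatorname{cone}(F(S)+C)$ is therefore not convex. Thus neither results based on linear scalarization nor the radial condition of [3, Theorem 3.2] detect this solution. The example also shows that $\Phi_f$ cannot be replaced by $f$ in (7).

**Example 3.2.** In each case below, $F$ is $C$-quasiconvex and (1) holds, but $(0,0)$ is not Henig efficient. Each case omits one feature of Definition 2.4.

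(a) *Boundedness.* Take $S=\mathbb R$ and $F(t)=(\arctan t,-t)$. Then $F(t)/t\to(0,-1)$ as $t\to\infty$.

(b) *Nondegeneracy.* Take $S=[-1,1]$ and $F(t)=(t^3,-t^5)$. Then $F(t)/|t|^3\to(-1,0)$ as $t\to0^-$.

(c) *The Lipschitz condition away from $x_0$.* Put $\chi(t,s)=t$ for $t\ge0$. For $t<0$, put $\chi(t,s)=-\tau$, where $\tau>0$ solves $\max\{\tau(1-s),\tau^2\}=-t$. The function $\chi$ is continuous and has convex sublevel sets. Near the origin it equals $t/(1-s)$ for $t<0$, so it is Lipschitz there and satisfies Definition 2.4(i). Take $S=[-1,1]\times[0,1]$ and $F(t,s)=(\chi(t,s),-t)$. Then $F(-\tau^2,1)=(-\tau,\tau^2)$ for $0<\tau\le1$.

(d) *Functionals $p_i$ independent of $x$.* Take $S=[0,1]\times[-1,0]$ and
$$F(t,s)=\{y:t\le y_1+(1+s)y_2\}.$$
The values and level sets are convex, and the defining inequality is smooth with nonzero gradient in $(t,s)$. Yet $(0,-1)\in F(0,-1)$.

The last case shows that the characterization is false for arbitrary cone-quasiconvex set-valued maps, even in finite dimensions. Some additional structure, such as the representation (3), is needed.
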